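\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\hz}{\hat z}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}

\title{Residual dependent loss reweighting makes flow matching exact in any number of steps, and the stop-gradient is necessary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weights that depend on time and state do not move the optimum of a flow matching loss, so they cannot reduce the discretization error of the sampler. This note shows that the error disappears when the weights may also depend on the noise and the regression residual. For every dimension $d$ and every number $N\ge1$ of Euler steps, we give positive closed-form weights for the squared $X_1$-prediction loss, applied under a stop-gradient. For every data distribution, population training converges to a unique predictor, whose Euler sampler has exactly the prescribed marginals. A variant learns a perfectly straight flow from independent pairs. For $d=1$ the update is the gradient of a convex non-Bregman loss. For $d\ge2$ we prove that no smooth nondegenerate regression loss makes any finite number of steps exact, even at the final time alone. Finally, exact steps must inflate the variance of training by a factor $\exp(\Omega(d/N^2))$, up to polynomial factors, already for Gaussian data, and our weights attain this order.
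\end{abstract}

\section{Introduction}
Flow matching \cite{lipman} is trained by regression. One noise sample is paired with one independent data point, the network is evaluated once, and its output is compared with a conditional target. Generator Matching \cite{gm} allows any Bregman divergence for this comparison. Billera, Nordlinder and Murrell \cite{bnm} show that the divergence and its weight may vary with time and state.

All of these losses have the same optimum, the conditional mean, and it is exact only in continuous time. With finitely many steps the sampler is biased, and with one step it retains nothing of the data except its mean. Few-step methods therefore add a teacher, a learned coupling, further network evaluations, or derivatives of the network with respect to its input.

We ask how much can be achieved by changing only the comparison between prediction and target. The answer has three parts.
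\begin{enumerate}
\item A reweighting of the squared loss, held fixed during backpropagation, removes all discretization error for every data distribution (Theorems~\ref{thm:exact} and~\ref{thm:straight}).
\item Minimizing an ordinary smooth loss can do the same if and only if $d=1$ (Example~\ref{ex:d1} and Theorem~\ref{thm:no}).
\item On Gaussian data, the least variance inflation of $N$ exact steps is $\exp(\Theta(d/N^2))$, up to polynomial factors (Theorem~\ref{thm:var}).
\end{enumerate}
As in \cite{bnm}, the results concern population objectives and models of unlimited capacity. By the third result, the construction should not be read as a practical one-step method in high dimension.

\section{Preliminaries}
Let $Z=X_1$ have an arbitrary law $\mu$ on $\R^d$, and let $\xi=X_0\sim N(0,I)$ be independent of it. We write $\rho$ for the density of $\xi$, and $\varphi,\Phi$ for the univariate standard normal density and distribution function. The path is $X_t=tZ+(1-t)\xi$, stopped at a time $t_{\max}<1$ that may be arbitrarily close to $1$. We use the rescaled variables
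\[
s=\frac t{1-t}\in[0,S],\qquad Y_s=\frac{X_t}{1-t}=sZ+\xi,\qquad q_s(x)=\int\rho(x-sz)\,\mu(dz).
\]
Thus $q_0=\rho$, and the aim is to sample $q_S$. Given $Y_s=x$, the law of $Z$ is $\rho(x-sz)\mu(dz)/q_s(x)$.

Fix a grid $0=s_0<\dots<s_N=S$ and put $\kappa_k=s_k-s_{k-1}$. Let $\hz_k:\R^d\to\R^d$ be the $X_1$-predictor at time $s_{k-1}$. In the rescaled variables, the Euler scheme for the velocity $(\hz-X_t)/(1-t)$ is
\begin{equation}\label{eq:euler}
x_0\sim\rho,\qquad x_k=x_{k-1}+\kappa_k\,\hz_k(x_{k-1}).
\end{equation}
This is also the DDIM sampler \cite{ddim}.

Training at time $s$ backpropagates a vector $U(Y_s,Z,\hz(Y_s))$ through the network output. Its \emph{mean update} is
\[
g(x,\hz)=\E[\,U(x,Z,\hz)\mid Y_s=x\,].
\]
With unlimited capacity, the prediction at each input $x$ follows $\frac{d}{d\tau}\hz=-g(x,\hz)$. A predictor is \emph{stationary} if $g(x,\hz(x))=0$ for all $x$. An ordinary loss $\ell$ gives $U=\nabla_{\hz}\ell$. When part of an objective is held fixed by a stop-gradient, written $\mathrm{sg}$, the vector $U$ need not be a gradient.

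\section{Previous work}
Bregman divergences are the only losses that elicit the conditional mean \cite{bgw}, and the only ones for which the conditional and marginal losses have equal gradients \cite{gm}. Neither statement says that they are needed for correct samples. Other losses have been used with no guarantee of reproducing the data \cite{ho}.

Tsimpos, Sharp and Marzouk \cite{tsm} show that conditional mean velocities built from independent endpoints cannot be straight for broad classes of multimodal targets. Reflow \cite{liu} changes the coupling. Consistency models \cite{cm}, MeanFlow \cite{mf} and distributional diffusion \cite{ddm} use several network evaluations or input derivatives. The stationary points and convergence of stop-gradient flow map objectives are studied in \cite{shen}.

Transporting one coordinate at a time is classical \cite{rosenblatt,knothe,moser}, and the Gibbs flow \cite{gibbs} is an infinitesimal relative. In one dimension our one-step loss is a smoothed form of quantile regression \cite{kb}, which has been used for autoregressive generation \cite{aiqn}. What we add is that a full sweep through the coordinates can be learned as a single step, by reweighting the flow matching loss. Statistics that solve an estimating equation but minimize no expected loss are known in elicitation theory \cite{fk,fh}. Those results treat a specified statistic, whereas Theorem~\ref{thm:no} has to exclude every valid sampler.

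Approximate sampling from learned scores needs $\widetilde\Theta(\sqrt d)$ queries \cite{xp,cccl,wz}. The same scale appears in Theorem~\ref{thm:var}, which concerns the variance of exact steps.

\section{Result}
\subsection{Residual dependent weights}
Fix $0\le s^-\le s<s^+$ and let $\kappa=s^+-s^-$. For a prediction $\hz$ made at $Y_s$, define the residual and two shifted noises by
\[
e=\hz-Z,\qquad \xi^\pm=\xi+(s^\pm-s)\,e.
\]
The weight of coordinate $i$ is
\begin{equation}\label{eq:w}
w_i=\frac1{\rho(\xi)}\prod_{j<i}\varphi(\xi_j^+)\;\int_0^1\varphi(\xi_i^-+u\kappa e_i)\,du\;\prod_{j>i}\varphi(\xi_j^-)>0,
\end{equation}
and the per-sample objective is
\begin{equation}\label{eq:loss}
\frac12\sum_{i=1}^d\mathrm{sg}[w_i]\,(\hz_i-Z_i)^2,\qquad\text{so that}\qquad U_i=w_ie_i.
\end{equation}
The main case is $s^-=s$, where
\[
w_i=\exp\Big(-\sum_{j<i}\big(\kappa\xi_je_j+\tfrac12\kappa^2e_j^2\big)\Big)\,
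\frac{\Phi(\xi_i+\kappa e_i)-\Phi(\xi_i)}{\kappa e_i\,\varphi(\xi_i)}.
\]
All $d$ weights come from one cumulative sum, and they tend to $1$ as $\kappa\to0$.

Let $Y^{(i)}$ be the random vector with coordinates $s^+Z_j+\xi_j$ for $j\le i$ and $s^-Z_j+\xi_j$ for $j>i$. Then $Y^{(0)}=Y_{s^-}$ and $Y^{(d)}=Y_{s^+}$. The vectors $Y^{(i-1)}$ and $Y^{(i)}$ share all coordinates except the $i$th. Let $h_i$ be the density of the shared coordinates, with $h_1=1$ if $d=1$. Given that these equal $c$, let $F_i^-(\cdot\mid c)$ and $F_i^+(\cdot\mid c)$ be the distribution functions of $Y^{(i-1)}_i$ and $Y_i^{(i)}$. These functions are smooth in all their arguments, and $h_i>0$. Each $F_i^\pm(\cdot\mid c)$ maps $\R$ onto $(0,1)$ with positive derivative.

\begin{lemma}\label{lem:update}
Put $x^\pm=x+(s^\pm-s)\hz$ and $c=(x^+_{<i},x^-_{>i})$. The mean update of \eqref{eq:loss} is
\[
g_i(x,\hz)=\frac{h_i(c)}{\kappa\,q_s(x)}\Big(F_i^+(x_i^+\mid c)-F_i^-(x_i^-\mid c)\Big).
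\]
\end{lemma}
\begin{proof}
When $Y_s=x$ and $Z=z$, we have $\xi=x-sz$ and $\xi^\pm=x^\pm-s^\pm z$. Since $\xi_i^+-\xi_i^-=\kappa e_i$,
\begin{equation}\label{eq:id}
\kappa\,\rho(x-sz)\,w_ie_i=\prod_{j<i}\varphi(x_j^+-s^+z_j)\,
\big[\Phi(x_i^+-s^+z_i)-\Phi(x_i^--s^-z_i)\big]\prod_{j>i}\varphi(x_j^--s^-z_j).
\end{equation}
The right side is bounded, and its $\mu$-integral is $h_i(c)\big(F_i^+(x_i^+\mid c)-F_i^-(x_i^-\mid c)\big)$. The $\mu$-integral of the left side is $\kappa q_s(x)g_i(x,\hz)$.
\end{proof}

\subsection{Exactness of the Euler sampler}
\begin{theorem}\label{thm:exact}
Let $d$, $\mu$, $N$ and the grid be arbitrary. Train $\hz_k$ with \eqref{eq:loss}, taking $s^-=s=s_{k-1}$ and $s^+=s_k$.
\begin{enumerate}
\item[(a)] There is exactly one stationary predictor $\hz_k^*$. If $\mu$ is supported in a closed box with sides parallel to the axes, then $\hz_k^*$ takes values in that box.
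\item[(b)] The map $x\mapsto x+\kappa_k\hz_k^*(x)$ is a smooth diffeomorphism that pushes $q_{s_{k-1}}$ to $q_{s_k}$. Hence the sampler \eqref{eq:euler} satisfies $x_k\sim q_{s_k}$ for every $k$.
\item[(c)] For every $x$, every solution of $\frac d{d\tau}\hz=-g(x,\hz)$ converges to $\hz_k^*(x)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Here $x^-=x$, and we write $y=x^+=x+\kappa_k\hz$. By Lemma~\ref{lem:update}, $g_i=0$ if and only if
\begin{equation}\label{eq:tri}
y_i=F_i^+(\cdot\mid c)^{-1}\big(F_i^-(x_i\mid c)\big),\qquad c=(y_{<i},x_{>i}).
\end{equation}
These equations determine $y_1,\dots,y_d$ in turn, which gives existence and uniqueness. Since $w_i>0$ and $\E[w_ie_i\mid Y_s=x]=0$, the residual $e_i$ cannot be almost surely positive or almost surely negative. This proves (a).

Let $A_i:\R^d\to\R^d$ keep the coordinates $c$ other than the $i$th, and apply $F_i^+(\cdot\mid c)^{-1}\circ F_i^-(\cdot\mid c)$ to the $i$th. It is a smooth diffeomorphism. It preserves the law of $c$ and, given $c$, sends $F_i^-$ to $F_i^+$. It therefore pushes the law of $Y^{(i-1)}$ to that of $Y^{(i)}$. Equation \eqref{eq:tri} says that $y=A_d\circ\dots\circ A_1(x)$, which proves (b).

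For (c), fix $x$ and omit it from the notation. The field $g$ is smooth and bounded, so solutions exist for all $\tau$. Its component $g_i$ depends only on $\hz_{\le i}$ and is strictly increasing in $\hz_i$. Write $\hz^*$ for its zero, and suppose inductively that $\hz_{<i}(\tau)\to\hz^*_{<i}$. Given $\varepsilon>0$, continuity gives $b>0$ with $g_i(\hz_{<i}(\tau),\hz_i^*+\varepsilon)\ge b$ for all large $\tau$. From then on, $\hz_i$ decreases at rate at least $b$ whenever $\hz_i\ge\hz_i^*+\varepsilon$. Thus $\limsup\hz_i\le\hz_i^*+\varepsilon$. The lower bound is symmetric.
\end{proof}

\begin{example}
Take $d=N=1$ and $\mu=\frac12(\delta_{-1}+\delta_1)$. Every Bregman loss gives $\hz=0$ and a standard normal output. The objective \eqref{eq:loss} gives an output with law $\frac12N(-S,1)+\frac12N(S,1)$.
\end{example}

\begin{remark}
The weights may be multiplied by any positive function of time and state, as in \cite{bnm}, without affecting the theorem. The proof also applies to any product source whose factors are positive smooth densities with bounded derivatives of all orders.
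\end{remark}

Adding noise after each step gives a bound for imperfect predictors that has no discretization term.

\begin{corollary}
Choose $s_k^+>s_k$, put $b_k=s_k/s_k^+$, and let $\hz_k^*$ be stationary for $s^-=s=s_{k-1}$ and $s^+=s_k^+$. For measurable predictors $\hz_k$ and independent $x_0,\zeta_1,\dots,\zeta_N\sim N(0,I)$, let
\[
x_k=b_k\big(x_{k-1}+(s_k^+-s_{k-1})\hz_k(x_{k-1})\big)+\sqrt{1-b_k^2}\,\zeta_k .
\]
Then
\[
\mathrm{KL}\big(q_S\,\|\,\mathrm{law}(x_N)\big)\le\sum_{k=1}^N\frac{b_k^2(s_k^+-s_{k-1})^2}{2(1-b_k^2)}\,
\E\big|(\hz_k-\hz_k^*)(Y_{s_{k-1}})\big|^2 .
\]
\end{corollary}
\begin{proof}
The vector $b_kY_{s_k^+}+\sqrt{1-b_k^2}\,\zeta_k$ has law $q_{s_k}$. By Theorem~\ref{thm:exact}, the chain driven by the $\hz_k^*$ therefore has marginals $q_{s_k}$. The two chains have Gaussian transitions with equal covariances, so the sum is the relative entropy of their path laws. Passing to the last marginal cannot increase it.
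\end{proof}

\subsection{Straight flows from independent pairs}
Another choice of $s^\pm$ gives one model that is exact on every grid. Let $F_i(\cdot\mid y_{<i})$ be the conditional distribution functions of $q_S$. The Knothe--Rosenblatt map $y=\mathsf K(x)$ is defined by $F_i(y_i\mid y_{<i})=\Phi(x_i)$ for all $i$, and it pushes $\rho$ to $q_S$.

\begin{theorem}\label{thm:straight}
At each time $s\in[0,S)$, train with \eqref{eq:loss} for $s^-=0$ and $s^+=S$. For every $\mu$ there is exactly one stationary predictor $\hz^*(s,x)$. Its trajectories are straight lines, and on every grid the sampler \eqref{eq:euler} returns $x_N=\mathsf K(x_0)\sim q_S$.
\end{theorem}
\begin{proof}
Since $s^-=0$, the coordinates of $Y^{(i)}$ after the $i$th are independent noise. Hence $F_i^-(\cdot\mid c)=\Phi$ and $F_i^+(\cdot\mid c)=F_i(\cdot\mid x^+_{<i})$. By Lemma~\ref{lem:update}, $g_i=0$ is equivalent to
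\[
F_i\big(x_i+(S-s)\hz_i\mid x^+_{<i}\big)-\Phi(x_i-s\hz_i)=0.
\]
Given $\hz_{<i}$, the left side is strictly increasing in $\hz_i$ and takes both signs. So there is a unique solution, characterized by $x^+=\mathsf K(x^-)$.

Fix $x_0$ and let $a=(\mathsf K(x_0)-x_0)/S$. At $x=x_0+sa$, the choice $\hz=a$ gives $x^-=x_0$ and $x^+=\mathsf K(x_0)$. Therefore $\hz^*(s,x_0+sa)=a$ for all $s$, and every Euler scheme follows this line. In the original variables the line is $(1-t)x_0+ta$.
\end{proof}

\subsection{Necessity of the stop-gradient}
Call $\ell(x,z,\hz)$ a \emph{regular loss} if it is a nonnegative $C^\infty$ function on $\R^{3d}$, vanishes exactly when $\hz=z$, and has positive definite Hessian in $\hz$ there. Convexity is not required. The class contains the smooth state dependent Bregman divergences with positive definite Hessian, the pseudo-Huber loss, and squared distances after any smooth embedding. It is closed under multiplication by smooth positive functions of $(x,z,\hz)$.

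\begin{example}\label{ex:d1}
For $d=1$, the update in Theorem~\ref{thm:exact} is the derivative of
\[
\ell=\int_0^{\hz-z}\frac{\Phi(\xi+\kappa u)-\Phi(\xi)}{\kappa\,\varphi(\xi)}\,du,\qquad \xi=x-sz.
\]
Its second derivative is $\varphi(\xi+\kappa e)/\varphi(\xi)>0$. This is a convex regular loss whose minimizer is exact for every $\mu$. It is not a Bregman divergence, since its minimizer need not be the conditional mean.
\end{example}

Let $\Omega$ be any compact neighborhood of the origin, such as a large cube. A measurable predictor $\hz_k:\R^d\to\Omega$ is \emph{optimal} for $\ell_k$ if $\hz_k(x)$ minimizes $\E[\ell_k(x,Z,\cdot)\mid Y_{s_{k-1}}=x]$ over $\Omega$ for almost every $x$. By Theorem~\ref{thm:exact}(a), restricting predictions to a cube that contains the data is no obstacle to exactness.

\begin{theorem}\label{thm:no}
Let $d\ge2$. Take any $N$, any grid and any regular losses $\ell_1,\dots,\ell_N$. Every neighborhood of the origin contains the support of a finitely supported law $\mu$ for which no choice of optimal predictors gives $x_N\sim q_S$.
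\end{theorem}

The proof uses the linearity of the risk in $\mu$ to extend the change of variables formula to signed measures. This forces the Taylor polynomials of $q_S$ of degree $n$ into a space of dimension $O(n^{d-1})$, although they fill a space of dimension $\binom{n+d}{d}$. We call the Taylor polynomial of degree $n$ the \emph{$n$-jet}.

\begin{proof}
Suppose that the statement fails for some neighborhood. Fix a large integer $n$, depending only on $d$ and $N$, to be specified in Step 5. Let $\mathcal A=\varepsilon\{0,\dots,n\}^d$ with $\varepsilon>0$ small. For a signed measure $\nu\in\R^{\mathcal A}$, define
\[
m_\nu=\sum_z\nu_z,\qquad q_\nu(y)=\sum_z\nu_z\,\rho(y-Sz),\qquad
R^i_\nu(x,y)=\sum_z\nu_z\,\rho(x-s_{i-1}z)\,\ell_i\Big(x,z,\frac{y-x}{\kappa_i}\Big),
\]
and put $G^i_\nu=\nabla_yR^i_\nu$, $H^i_\nu=\partial_yG^i_\nu$ and $M^i_\nu=\partial_xG^i_\nu$. All of these are linear in $\nu$, and $H_\nu^i$ is symmetric. For a positive measure $\mu$ and data law $\mu/m_\mu$, the optimal $i$th step sends $x$ to a minimizer of $R^i_\mu(x,\cdot)$ over $x+\kappa_i\Omega$.

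\medskip\noindent\emph{Step 1: a smooth family of samplers.}
For $\mu=\delta_0$ the unique minimizer is $y=x$, and it is interior and nondegenerate. Let $D=S\max_{z\in\Omega}|z|$. By compactness and the implicit function theorem, for $\mu\in\R^{\mathcal A}$ near $\delta_0$ and $|x|<2+2D$ the minimizer remains unique, interior and nondegenerate, and it is smooth in $(\mu,x)$. Every trajectory satisfies $|x_i-x_0|\le D$. We thus obtain smooth maps $x_i(\mu,x_0)$ on the ball $|x_0|\le1+D$, which are $C^1$-close to the identity in $x_0$. In particular they are injective there, and changing a predictor on a null set affects only a null set of starting points in this ball.

Trajectories that start outside this ball end outside the unit ball. For positive $\mu$ near $\delta_0$ and $x_0$ near $0$, exactness therefore gives
\begin{equation}\label{eq:ma}
q_\mu(x_N)\det\frac{\partial x_N}{\partial x_0}=m_\mu\,\rho(x_0).
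\end{equation}

Next we show that, for $\varepsilon$ small and all $i<j$, the map $(\mu,x_0)\mapsto(x_i,x_j)$ is a submersion at $(\delta_0,0)$. Its derivative in $x_0$ is $(I,I)$. For a coordinate vector $b$, the derivative in the direction $\nu=(\delta_{\varepsilon b}-\delta_0)/\varepsilon$ solves
\[
H^l_{\delta_0}\dot x_l+M^l_{\delta_0}\dot x_{l-1}+G^l_\nu=0,\qquad\dot x_0=0.
\]
As $\varepsilon\to0$, this recursion tends to the derivative in $z$ of the equations $G^l_{\delta_z}(x_{l-1},x_l)=0$, which are solved by $x_l=s_lz$. Hence $\dot x_l\to s_lb$, and the claim follows from $s_i\ne s_j$.

We now have a nonempty open set $O\subset(0,\infty)^{\mathcal A}\times\R^d$ on which \eqref{eq:ma} holds, each $H^i_\mu(x_{i-1},x_i)$ is invertible, and each $(x_i,x_j)$ is a submersion. To \emph{shrink} $O$ means to replace it by a nonempty open subset. By shrinking, finitely many smooth matrix functions can be given constant rank.

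\medskip\noindent\emph{Step 2: the step that determines the output.}
Let $\Gamma_i=(x_0,\dots,x_i)$. Shrink $O$ so that $d\Gamma_i$ and $d(\Gamma_i,x_N)$ have constant rank for all $i$, and let $k$ be the least index for which the two ranks agree. Then $k\le N$, and $k\ge1$ because $(x_0,x_N)$ is a submersion. By the constant rank theorem, after shrinking again,
\[
x_N=\pi(x_0,\dots,x_k)\quad\text{on }O
\]
for a smooth map $\pi$ on an open subset of $\R^{(k+1)d}$.

At a point of $O$, evaluate $R^i_\nu$ and its derivatives at $(x_{i-1},x_i)$, and evaluate $q_\nu$ at $x_N$. Each resulting scalar is a linear form in $\nu$, varying smoothly over $O$. We denote these forms by dropping the subscript $\nu$. For $j=2,3$, let $P_j$ be the span of $m$ and all partial derivatives of order at most $j$ of $R^1,\dots,R^{k-1}$. These generators depend only on $\Gamma_{k-1}$, and there are at most $C_1=1+N\binom{2d+3}3$ of them. Shrink $O$ so that $P_j$ and $P_j+\spn(G^k,H^k)$ have constant dimension. Linear relations within these spaces can then be written locally with smooth coefficients.

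\medskip\noindent\emph{Step 3: extension to signed measures.}
Fix $(\mu,x_0)\in O$ and let $L=\{\nu:G^1_\nu=\dots=G^k_\nu=0\}$, a subspace containing $\mu$. If $\nu\in L$ is near $\mu$, then $(\nu,x_0)$ has the same $x_1,\dots,x_k$, by uniqueness in the implicit function theorem. It therefore has the same $x_N$. Its Jacobians $J_i=\partial x_i/\partial x_0$, for $i\le k$, and $J=\partial x_N/\partial x_0$ are
\begin{equation}\label{eq:J}
J_0=I,\qquad J_i(\nu)=-(H^i_\nu)^{-1}M^i_\nu J_{i-1}(\nu),\qquad J(\nu)=\sum_{i=0}^k\partial_{x_i}\pi\,J_i(\nu).
\end{equation}
These formulas define rational functions on $L$. By \eqref{eq:ma},
\begin{equation}\label{eq:rat}
q_\nu\det J(\nu)=m_\nu\,\rho(x_0)
\end{equation}
on an open subset of $L$, and hence at every $\nu\in L$ for which $H^1_\nu,\dots,H^k_\nu$ are invertible.

Let $L_0\subset L$ be the common kernel of $P_2$ and $G^k$. Adding $\nu\in L_0$ to $\mu$ changes neither $m$ nor $H^i,M^i$ for $i<k$. So \eqref{eq:rat} gives
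\begin{equation}\label{eq:key}
\nu\in L_0,\quad q_{\mu+\nu}=0\quad\Longrightarrow\quad\det H^k_{\mu+\nu}=0.
\end{equation}
If $\nu\in L_0$ and $H^k_\nu=0$, then $q_\nu=0$, since otherwise a multiple of $\nu$ would violate \eqref{eq:key}. Therefore, at every point of $O$,
\begin{equation}\label{eq:span}
q\in P_2+\spn(G^k,H^k).
\end{equation}

\medskip\noindent\emph{Step 4: a dichotomy.}
We claim that, after shrinking $O$, one of the following holds throughout $O$:
\begin{enumerate}
\item[(I)] $q\in P_2$;
\item[(II)] $\tr(BH^k)+\langle\beta,G^k\rangle\in P_3$ for a smooth symmetric matrix field $B$ and a smooth vector field $\beta$, where either $B$ never vanishes, or $B\equiv0$ and $\beta$ never vanishes.
\end{enumerate}
If the $d+d(d+1)/2$ entries of $G^k$ and $H^k$ are linearly dependent modulo $P_3$, then (II) holds after shrinking. Suppose that they are independent.

At any point of $O$, the map $\nu\mapsto H^k_\nu$ then sends $L_0$ onto the symmetric matrices. By \eqref{eq:span}, $q_\nu=\tr(BH^k_\nu)$ on $L_0$ for some symmetric $B$. If $B\ne0$, then \eqref{eq:key} says that an affine hyperplane of symmetric matrices consists of singular matrices. For $d\ge2$ this contradicts Lemma~\ref{lem:hyper}. Thus $q$ vanishes on $L_0$, that is,
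\begin{equation}\label{eq:beta}
q-\langle\beta,G^k\rangle\in P_2 .
\end{equation}
By independence, $\beta$ is unique. It is therefore smooth on $O$ and determined by $\Gamma_k$. It remains to show that $\beta=0$.

Fix $(\mu,x_0)\in O$. By independence, there is a $\nu$ annihilated by $P_3$ and $G^k$ with $H^k_\nu=I$. For small real $u$, the point $(\mu+u\nu,x_0)$ has the same $\Gamma_k$, and hence the same forms and the same $\beta$. Apply \eqref{eq:beta} to this fixed $\nu$, and differentiate over $O$ at that point. The generators of $P_2$, applied to $\nu$, vanish there together with their differentials, because $P_3$ annihilates $\nu$. Also $G^k_\nu=0$. With $a=\nabla q_\nu(x_N)$, we obtain
\begin{equation}\label{eq:diff}
\langle a,dx_N\rangle=\langle\beta,\;dx_k+M^k_\nu\,dx_{k-1}\rangle .
\end{equation}
In the $x_0$ directions this reads
\[
a^\top J(\mu+u\nu)=\beta^\top\big(J_k(\mu+u\nu)+M^k_\nu J_{k-1}\big),
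\]
where $J_0,\dots,J_{k-1}$ do not depend on $u$. Both sides are rational in $u$, so we may let $u\to\infty$. By \eqref{eq:J},
\[
J_k(\mu+u\nu)=-(H^k_\mu+uI)^{-1}(M^k_\mu+uM^k_\nu)J_{k-1}\longrightarrow-M^k_\nu J_{k-1}.
\]
Hence $J(\mu+u\nu)$ has a limit $J_\infty$, and $a^\top J_\infty=0$. Since $q_\nu=m_\nu=0$, equation \eqref{eq:rat} shows that $\det J(\mu+u\nu)$ is a nonzero constant. So $J_\infty$ is invertible and $a=0$. As $(x_{k-1},x_k)$ is a submersion, \eqref{eq:diff} now gives $\beta=0$. This proves (I).

\medskip\noindent\emph{Step 5: counting Taylor coefficients.}
Fix $\omega\in O$. By the minimality of $k$, there is a smooth vector field $v_1$ near $\omega$ with $d\Gamma_{k-1}(v_1)=0$ and $dx_N(v_1)\ne0$. Since $x_N=\pi(\Gamma_k)$, also $dx_k(v_1)\neq0$. By Step 1, both $dx_k$ and $dx_N$ map $\ker dx_{k-1}$ onto $\R^d$. For generic $v_2,\dots,v_d\in\ker dx_{k-1}(\omega)$, both therefore send $v_1(\omega),v_2,\dots,v_d$ to a basis.

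Inside the level set of $x_{k-1}$ through $\omega$, take a $(d-1)$-dimensional submanifold tangent to $v_2,\dots,v_d$, and move it along the flow of $v_1$. This gives a $d$-dimensional submanifold $\Sigma\ni\omega$ with coordinates $u_1,\dots,u_d$ such that
\begin{itemize}
\item $x_{k-1}$ is constant on $\Sigma$, and $\Gamma_{k-1}$ does not depend on $u_1$;
\item each of $x_k$ and $x_N$ is a system of local coordinates on $\Sigma$.
\end{itemize}

Let $V\subset\R^{\mathcal A}$ consist of those $\nu$ for which every generator of $P_3$, applied to $\nu$ and restricted to $\Sigma$, has zero $n$-jet at $\omega$. These functions depend on only $d-1$ variables, so $V$ has codimension at most $C_1\binom{n+d-1}{d-1}$.

In case (I), the function $q_\nu$ has zero $n$-jet at $x_N(\omega)$ for all $\nu\in V$.

In case (II), use $y=x_k$ as the coordinate on $\Sigma$ and put $f_\nu(y)=R^k_\nu(x_{k-1},y)$. Since $x_{k-1}$ is constant, $G^k_\nu=\nabla f_\nu$ and $H^k_\nu=\nabla^2f_\nu$ on $\Sigma$. For $\nu\in V$, the function $\tr(B\nabla^2f_\nu)+\langle\beta,\nabla f_\nu\rangle$ has zero $n$-jet. By Lemma~\ref{lem:jet}, the $(n+2)$-jet of $f_\nu$ then lies in a fixed space of dimension $\binom{n+d+2}d-\binom{n+d}d$. After that many further linear conditions on $\nu$, this jet is zero. By \eqref{eq:span}, the $n$-jet of $q_\nu$ at $x_N(\omega)$ is then zero too.

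In both cases, the linear map from $\nu$ to the $n$-jet of $q_\nu$ at $x_N(\omega)$ has rank at most
\[
C_1\binom{n+d-1}{d-1}+\binom{n+d+2}d-\binom{n+d}d=O(n^{d-1}).
\]
We choose $n$ at the outset so that this is less than $\binom{n+d}d$. This contradicts Lemma~\ref{lem:full}.
\end{proof}

\begin{remark}
The restriction to $\Omega$ enters only in Step 1. It can be dropped if the sampler is required to be injective and each loss stays bounded away from zero as $|\hz|\to\infty$, locally uniformly in $x$. The second condition keeps the minimizers near $y=x$ for positive $\mu$ near $\delta_0$, and the first gives \eqref{eq:ma}.
\end{remark}

\begin{remark}
Theorem~\ref{thm:no} concerns exactness, and it does not exclude losses with small bias. It does not cover objectives that involve the Jacobian of the network or several of its values, or autoregressive paths that move one coordinate per step.
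\end{remark}

\subsection{The variance cost of exactness}
Consider one step from $s$ to $s'=s+\kappa$. An \emph{exact scheme} assigns to each $\mu$ a $C^1$ diffeomorphism $T^\mu$ that pushes $q_s$ to $q_{s'}$. We extend it to finite positive measures by normalization. We assume that $(\varepsilon,x)\mapsto T^{\mu+\varepsilon\delta_z}(x)$ is $C^1$ on $[0,1]\times\R^d$ for each $z$, and measurable in $z$. The maps of Theorem~\ref{thm:exact} form such a scheme, by \eqref{eq:tri}.

Define the influence function \cite{hampel} of the prediction, and the variance inflation, by
\[
\psi(x,z)=\frac{q_s(x)}{\kappa\,\rho(x-sz)}\,\partial_\varepsilon T^{\mu+\varepsilon\delta_z}(x)\Big|_{\varepsilon=0},
\qquad
\mathcal V=\frac{\E|\psi(Y_s,Z)|^2}{\E\big|Z-\E[Z\mid Y_s]\big|^2}.
\]
If the scheme is the stationary point of an update $U$ with $\partial_{\hz}g$ invertible, then $\psi=-(\partial_{\hz}g)^{-1}U$. The numerator of $\mathcal V$ is then the usual asymptotic variance of the prediction per training sample at a given input, averaged over inputs. The denominator is the same quantity for a Bregman loss. Weights depending only on time and state affect neither.

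\begin{lemma}\label{lem:lin}
Let $T=T^\mu$ belong to an exact scheme with $\E|\psi|<\infty$. For every bounded $C^1$ function $f(z,y)$ with $\nabla_yf$ bounded,
\[
\E f(Z,Y_{s'})-\E f(Z,T(Y_s))=\kappa\,\E\big\langle\nabla_yf(Z,T(Y_s)),\psi(Y_s,Z)\big\rangle .
\]
\end{lemma}
\begin{proof}
Fix $z$, write $T_\varepsilon=T^{\mu+\varepsilon\delta_z}$, and first let $f=f(y)$ have compact support. Exactness gives
\[
\int f(T_\varepsilon(x))\big(q_s(x)+\varepsilon\rho(x-sz)\big)\,dx=\int f(y)\big(q_{s'}(y)+\varepsilon\rho(y-s'z)\big)\,dy .
\]
By the implicit function theorem, $T_\varepsilon^{-1}(y)$ is jointly continuous. The left integrand is therefore supported in a compact set independent of $\varepsilon$. Differentiating at $\varepsilon=0$ gives the identity conditionally on $Z=z$. Smooth cutoffs and dominated convergence remove the support condition for $\mu$-almost every $z$. We then integrate over $z$.
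\end{proof}

\begin{theorem}\label{thm:var}
Let $\mu=N(0,I_d)$, and let $\mathcal V_k$ be the variance inflation of step $k$. There are constants $c,C>0$, depending only on $S$, such that the following hold for all $d$ and $N$.
\begin{enumerate}
\item[(a)] For every grid and all exact schemes on its steps,
\[
\max_k\mathcal V_k\ge\frac{e^{cd/N^2}-2}{(1+S^2)\,d^2}.
\]
\item[(b)] On the grid that is equally spaced in $s/\sqrt{1+s^2}$, the weights of Theorem~\ref{thm:exact} give $\max_k\mathcal V_k\le Ce^{Cd/N^2}$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Consider one step with $\mathcal V<\infty$. Put $v=1/(1+s^2)$, $v'=1/(1+s'^2)$ and $\eta=1-v'/v\in(0,1)$. Given $Y_s$, the law of $Z$ is $N(vsY_s,vI)$, and likewise at $s'$. Apply Lemma~\ref{lem:lin} to
\[
f(z,y)=\exp\big(-\tfrac\lambda2|z-v's'y|^2\big),\qquad\lambda=\eta/v'.
\]
We have $\E f(Z,Y_{s'})=(1+\eta)^{-d/2}$. Given $Y_s$, the vector $W=Z-v's'T(Y_s)$ has law $N(a,vI)$ for some $a$. Since $\lambda v=\eta/(1-\eta)$,
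\[
\E f(Z,T(Y_s))\le(1+\lambda v)^{-d/2}=(1-\eta)^{d/2}.
\]
Let $b=1+2\lambda v=(1+\eta)/(1-\eta)$. Completing the square gives
\[
\E\big[|W|^2e^{-\lambda|W|^2}\mid Y_s\big]=b^{-d/2}e^{-\lambda|a|^2/b}\Big(\frac{|a|^2}{b^2}+\frac{dv}b\Big)\le b^{-d/2-1}\Big(\frac1\lambda+dv\Big).
\]
Also $\kappa|\nabla_yf|\le\lambda|W|f$ at $(Z,T(Y_s))$, because $\kappa s'v'\le1$. As $\E|\psi|^2=dv\,\mathcal V$, the Cauchy--Schwarz inequality yields
\[
\big((1+\eta)^{-d/2}-(1-\eta)^{d/2}\big)^2\le\mathcal V\,d\,b^{-d/2}\,\frac{\lambda v}b\,(1+d\lambda v)\le\mathcal V\,b^{-d/2}\,\frac{d^2}{1-\eta}.
\]
Hence
\[
\mathcal V\ge\frac{1-\eta}{d^2}\Big((1-\eta^2)^{-d/2}-2\Big).
\]
Over the whole grid, $\prod_k(1-\eta_k)=1/(1+S^2)$. So every $1-\eta_k$ is at least $1/(1+S^2)$, and $\sum_k\eta_k\ge S^2/(1+S^2)$. Taking the largest $\eta_k$ proves (a) with $c=\frac12S^4/(1+S^2)^2$.

(b) Let $r=s\sqrt v$, $r'=s'\sqrt{v'}$ and $r_*=S/\sqrt{1+S^2}<1$. Write $\gamma_p$ for the standard bivariate normal density with correlation $p$, and put $\Lambda_p=\gamma_p/\gamma_r$. With $u=\sqrt v\,Y_s$, the pairs $(u_j,Z_j)$ are independent with density $\gamma_r$.

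Since $\mu$ is a product, $F_i^\pm$ do not depend on $c$. Hence $T^\mu(x)=\sqrt{v/v'}\,x$, and $\partial_{\hz}g$ is diagonal at the stationary point. We have
\[
\partial_p\Phi\Big(\frac{u-pz}{\sqrt{1-p^2}}\Big)=-\frac{\gamma_p(u,z)}{\varphi(z)}\,\frac{z-pu}{1-p^2}.
\]
Substituting this in \eqref{eq:id}, and dividing $-w_ie_i$ by $\partial g_i/\partial\hz_i$, gives
\[
\psi_i=\prod_{j<i}\Lambda_{r'}(u_j,Z_j)\cdot\frac1{\kappa\sqrt{v'}}\int_r^{r'}\Lambda_p(u_i,Z_i)\,\frac{Z_i-pu_i}{1-p^2}\,dp .
\]
Let $\theta=(r'-r)/(1-r)\le r_*$. In the coordinates $(u\pm z)/\sqrt2$, the density $\gamma_p$ is a product of normal densities with variances $1\pm p$. For $r\le p\le r'$ it follows that
\[
\E\Lambda_p^2=\prod_\pm\Big(1-\frac{(p-r)^2}{(1\pm r)^2}\Big)^{-1/2}\le\frac1{1-\theta^2}.
\]
Moreover, $\gamma_p^2/\gamma_r$ is proportional to a centered normal density with variances at most $2/(1-r_*)$. By Minkowski's inequality and $r'-r\le\kappa$, the last factor of $\psi_i$ has $L^2$ norm bounded in terms of $S$. Independence and $v\ge1/(1+S^2)$ now give $\mathcal V\le C(1-\theta^2)^{-d}$. On the stated grid $\theta\le1/(N(1-r_*))$, and $-\log(1-\theta^2)\le\theta^2/(1-r_*^2)$. This proves (b).
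\end{proof}

We do not know the worst-case order of $\mathcal V$ over all data distributions. The weights themselves are controlled for every $\mu$ once the relative step is of order $1/d$.

\begin{lemma}
In Theorem~\ref{thm:exact}, consider a step from $s>0$ to $s'=(1+\delta)s$ with $\delta d<1$. For every $\mu$, the weights at the stationary predictor satisfy $\E\max_iw_i^2\le(1-\delta d)^{-1/2}$.
\end{lemma}
\begin{proof}
Let $x=Y_s$, $y=x+\kappa\hz^*(x)$ and $\hat\xi=x-s\hz^*(x)$, so that $\kappa e=\delta(\xi-\hat\xi)$. For $u\in[0,1]$,
\[
\frac{\varphi(\xi_j+u\kappa e_j)}{\varphi(\xi_j)}\le e^{-u\delta\xi_j(\xi_j-\hat\xi_j)}\le e^{\delta\hat\xi_j^2/4}.
\]
Thus $\max_iw_i^2\le e^{\delta|\hat\xi|^2/2}\le\frac1d\sum_je^{\delta d\hat\xi_j^2/2}$, by convexity.

By the proof of Theorem~\ref{thm:exact}, conditionally on $c=(y_{<j},x_{>j})$, the pair $(x_j/s,y_j/s')$ is a monotone coupling. Its marginals are the laws of $Z_j+\xi_j/s$ and $Z_j+\xi_j/s'$ given that the shared coordinates of $Y^{(j-1)}$ and $Y^{(j)}$ equal $c$. Among all couplings of two laws on $\R$, the monotone one minimizes the expectation of every nonnegative convex function of the difference \cite[Theorem~2.9]{santambrogio}. The differences for our two couplings are $\frac\kappa{ss'}\hat\xi_j$ and $\frac{\kappa}{ss'}\xi_j$. Averaging over $c$, which has density $h_j$ in both cases, gives
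\[
\E e^{\delta d\hat\xi_j^2/2}\le\E e^{\delta d\xi_j^2/2}=(1-\delta d)^{-1/2}.\qedhere
\]
\end{proof}

\appendix
\section{Properties of symmetric matrices and jets}

\begin{lemma}\label{lem:hyper}
Let $d\ge2$, let $B\ne0$ be a symmetric $d\times d$ matrix, and let $c\in\R$. Then some invertible symmetric $H$ satisfies $\tr(BH)=c$.
\end{lemma}
\begin{proof}
If $c\ne0$, choose an invertible symmetric $H$ with $\tr(BH)\ne0$ and rescale it. If $c=0$, diagonalize $B$ orthogonally. When $B$ has at least two nonzero eigenvalues, a suitable diagonal $H$ with nonzero diagonal entries works. When only $B_{11}$ is nonzero, take the permutation matrix that exchanges the first two coordinates.
\end{proof}

\begin{lemma}\label{lem:jet}
Let $\mathcal D$ be a linear differential operator of order $j\in\{1,2\}$ with smooth coefficients near $0\in\R^d$, whose part of order $j$ is nonzero at $0$. The induced map from $(n+2)$-jets to $n$-jets at $0$ is onto. Its kernel therefore has dimension $\binom{n+d+2}d-\binom{n+d}d$.
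\end{lemma}
\begin{proof}
Let $\sigma(\partial)$ be the part of order $j$ with its coefficients frozen at $0$. For the inner product $\langle f,g\rangle=(f(\partial)g)(0)$ on polynomials, its adjoint is multiplication by $\sigma$, which is injective. So $\sigma(\partial)$ maps the homogeneous polynomials of degree $l+j$ onto those of degree $l$. For $f$ homogeneous of degree $l+j$, we have $\mathcal Df=\sigma(\partial)f+O(|y|^{l+1})$. Any $n$-jet can thus be matched one degree at a time, for $l=0,\dots,n$.
\end{proof}

\begin{lemma}\label{lem:full}
Let $\mathcal A=\varepsilon\{0,\dots,n\}^d$ with $\varepsilon>0$. At every $y\in\R^d$, the map from $\nu\in\R^{\mathcal A}$ to the $n$-jet of $q_\nu=\sum_z\nu_z\rho(\cdot-Sz)$ has rank $\binom{n+d}d$.
\end{lemma}
\begin{proof}
Division by $\rho$ is invertible on jets, and
\[
\partial^\alpha(q_\nu/\rho)(y)=S^{|\alpha|}\sum_z\nu_z\,e^{S\langle y,z\rangle-S^2|z|^2/2}\,z^\alpha .
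\]
No nonzero polynomial of degree at most $n$ vanishes on $\mathcal A$. These forms are therefore linearly independent for $|\alpha|\le n$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{bgw} A. Banerjee, X. Guo, H. Wang. On the optimality of conditional expectation as a Bregman predictor. \emph{IEEE Trans. Inform. Theory} 51, 2005.
\bibitem{bnm} L. Billera, H. N. Nordlinder, B. Murrell. Time dependent loss reweighting for flow matching and diffusion models is theoretically justified. arXiv, November 2025.
\bibitem{cccl} F. Chen, S. Chen, S. Chewi, J. Lu, L. Wang, M. S. Zhang. Settling the query complexity of diffusion model sampling. arXiv:2612.31494.
\bibitem{ddm} V. De Bortoli et al. Distributional diffusion models with scoring rules. \emph{ICML}, 2025.
\bibitem{fh} T. Fissler, Y. Hoga. Backtesting systemic risk forecasts using multi-objective elicitability. \emph{J. Bus. Econom. Statist.} 42, 2024.
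\bibitem{fk} R. Frongillo, I. Kash. Vector-valued property elicitation. \emph{COLT}, 2015.
\bibitem{mf} Z. Geng, M. Deng, X. Bai, J. Z. Kolter, K. He. Mean flows for one-step generative modeling. arXiv:2505.13447.
\bibitem{hampel} F. Hampel. The influence curve and its role in robust estimation. \emph{J. Amer. Statist. Assoc.} 69, 1974.
\bibitem{ho} P.-H. Heilmann, P. Ochs. Euclidean distance-based flow matching. arXiv:2610.18534.
\bibitem{gibbs} J. Heng, A. Doucet, Y. Pokern. Gibbs flow for approximate transport with applications to Bayesian computation. \emph{J. R. Stat. Soc. B} 83, 2021.
\bibitem{gm} P. Holderrieth et al. Generator Matching: Generative modeling with arbitrary Markov processes. arXiv:2410.20587.
\bibitem{knothe} H. Knothe. Contributions to the theory of convex bodies. \emph{Michigan Math. J.} 4, 1957.
\bibitem{kb} R. Koenker, G. Bassett. Regression quantiles. \emph{Econometrica} 46, 1978.
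\bibitem{lipman} Y. Lipman, R. T. Q. Chen, H. Ben-Hamu, M. Nickel, M. Le. Flow matching for generative modeling. arXiv:2210.02747.
\bibitem{liu} X. Liu, C. Gong, Q. Liu. Flow straight and fast: Learning to generate and transfer data with rectified flow. arXiv:2209.03003.
\bibitem{moser} J. Moser. On the volume elements on a manifold. \emph{Trans. Amer. Math. Soc.} 120, 1965.
\bibitem{aiqn} G. Ostrovski, W. Dabney, R. Munos. Autoregressive quantile networks for generative modeling. \emph{ICML}, 2018.
\bibitem{rosenblatt} M. Rosenblatt. Remarks on a multivariate transformation. \emph{Ann. Math. Statist.} 23, 1952.
\bibitem{santambrogio} F. Santambrogio. \emph{Optimal Transport for Applied Mathematicians}. Birkh\"auser, 2015.
\bibitem{shen} M. W. Shen, M. Goldstein, Z. Wang, A. Puli, R. Ranganath. How I learned to stop worrying and love StopGrads: Stationarity, convergence, and a case study on flow map learning. arXiv:2609.16222.
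\bibitem{ddim} J. Song, C. Meng, S. Ermon. Denoising diffusion implicit models. \emph{ICLR}, 2021.
\bibitem{cm} Y. Song, P. Dhariwal, M. Chen, I. Sutskever. Consistency models. \emph{ICML}, 2023.
\bibitem{tsm} P. Tsimpos, D. Sharp, Y. Marzouk. One-shot generative flows: Existence and obstructions. arXiv:2604.15439.
\bibitem{wz} S. Wang, X. Zhang. Score accuracy and the query complexity of diffusion sampling. arXiv:2612.27482.
\bibitem{xp} Z. Xun, E. Price. Query lower bounds for diffusion sampling. arXiv:2604.10857.
\end{thebibliography}

\end{document}
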